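# LARGE DEVIATIONS FOR ASSOCIATED VARIABLES: THE EXACT COVARIANCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Exponential inequalities for associated variables are proved under bounds on the covariances. We determine which nonincreasing bounds guarantee a full large deviation principle, for strictly stationary associated sequences whose Laplace transform is finite near the origin. For the empirical means, the bound must decrease at least as fast as some power of the lag, and any power will do. For the empirical measures, and at the process level, it must decrease faster than every geometric sequence. Both conditions are sufficient. They are necessary in the sense that every bound violating them is satisfied by a bounded associated sequence for which the corresponding principle fails. For the means, the Laplace transform cannot be replaced by stretched exponential moments.

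KEYWORDS: association, large deviations, Cramér's theorem, Sanov's theorem.

AMS SUBJECT CLASSIFICATION: 60F10, 60E15, 60G10.

## 1. Introduction

Convergence rates for estimators are usually derived from exponential inequalities. For independent samples the exact exponents are given by the theorems of Cramér and Sanov. For variables that are associated in the sense of Esary, Proschan, Walkup [5], dependence is measured by the covariances, and one would like to know how fast these must decrease for the classical theory to survive. Ioannides, Roussas [8] proved an exponential inequality for bounded associated variables, and Oliveira [12] replaced boundedness by a finite Laplace transform. Better bounds followed, see Doukhan, Neumann [4] or Xing, Yang, Liu [14]. These are upper estimates, and they do not say when exact exponents exist, that is, when a large deviation principle (LDP) holds.

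Lebowitz, Schonmann [9] observed that association makes the probabilities of half-lines supermultiplicative, so that these have an exact exponent. This gives the local lower bound of the LDP where the exponent is positive, but not on the interval where it vanishes. Henriques, Oliveira [7] proved the full LDP for the means of bounded associated variables, assuming a condition on the densities of the means and covariances of order $\exp(-k(\log k)^{1+a})$ at lag $k$. We know of no weaker covariance condition in the literature. The same rate, imposed on the strong mixing coefficients, appears in the LDP for empirical measures of Bryc, Dembo [1]. General process level principles are also known under decoupling conditions on ratios of probabilities (Pfister [13], Cuneo, Jakšić, Pillet, Shirikyan [2]), but a covariance bound does not directly control such ratios.

In this article we find the exact covariance conditions for strictly stationary associated sequences, under the integrability assumption of [12]. There are two thresholds, far from each other. Cramér's theorem holds as soon as the covariances are $O(k^{-a})$ for some $a>0$, so they need not even be summable. Sanov's theorem and its process level version hold when the covariances are $O(e^{-Mk})$ for every $M$. Neither condition can be replaced by a weaker nonincreasing bound. In particular, the customary assumption of geometrically decreasing covariances is much more than the means require, and is not enough for the empirical measures.

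Section 2 fixes the notation. Section 3 treats the means, by sliding the sample along an exponentially long stretch of the sequence. Section 4 treats the empirical measures, through a covariance inequality with a relative error in place of the usual absolute one. Section 5 proves the necessity of a power rate, which is the hardest step: the example is built with nonmonotone operations, so its association has to be proved directly. Section 6 contains two simpler examples, and section 7 collects the results.

## 2. Definitions, notation and preliminary results

A family of random variables is associated if $\operatorname{Cov}(f,g)\ge0$ for all square integrable, coordinatewise nondecreasing functions $f,g$ of finitely many of them. Independent variables are associated, and association is preserved by nondecreasing transformations and by limits in distribution [5].

Throughout, $X=(X_i)_{i\in\mathbb Z}$ is strictly stationary, associated and square integrable, and $c(k)=\operatorname{Cov}(X_0,X_k)$. With $(\tau^ix)_j=x_{i+j}$, the empirical mean, measure and process are
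$$\bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \Pi_n=\frac1n\sum_{i=1}^n\delta_{\tau^iX}.$$
Probability measures on $\mathbb R$ and on $\mathbb R^{\mathbb Z}$ carry the weak topology. Intervals of indices consist of integers. The assumptions to be discussed are
$$\mathbb E\,e^{t_0|X_0|}<\infty\quad\text{for some }t_0>0,\tag{1}$$
$$c(k)=O(k^{-a})\quad\text{for some }a>0,\tag{2}$$
$$c(k)=O(e^{-Mk})\quad\text{for every }M>0.\tag{3}$$

Random elements $V_n$ satisfy the LDP if there is a lower semicontinuous $I\ge0$ such that, for $C$ closed and $O$ open,
$$\limsup_n\tfrac1n\log \mathrm P(V_n\in C)\le-\inf_CI,\qquad \liminf_n\tfrac1n\log \mathrm P(V_n\in O)\ge-\inf_OI .$$
The rate function $I$ is good if its level sets are compact. Whatever the rate function, the LDP implies
$$\limsup_n\tfrac1n\log \mathrm P(V_n\in C)\le\liminf_n\tfrac1n\log \mathrm P(V_n\in O)\qquad\text{whenever }C\subset O.\tag{4}$$
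All our examples violate (4).

We shall use the following inequality of Newman [10, 11].

**Lemma 2.1.** *Let $W,H,B,D$ be square integrable functions of an associated vector, with $H\pm W$ and $D\pm B$ nondecreasing. Then $|\operatorname{Cov}(W,B)|\le\operatorname{Cov}(H,D)$.*

*Proof:* Add the inequalities $\operatorname{Cov}(H+W,D-B)\ge0$ and $\operatorname{Cov}(H-W,D+B)\ge0$. Then repeat with $-B$ in place of $B$. ∎

In particular, applying 1-Lipschitz functions to two associated variables does not increase their covariance. We also need a standard criterion.

**Lemma 2.2** (Dembo, Zeitouni [3], Theorem 4.1.11 and Lemma 1.2.18)**.** *Let $V_n$ be exponentially tight random elements of a Polish space. Let $\underline s(v)$ and $\overline s(v)$ be the infima, over the neighbourhoods $U$ of $v$, of the lower and upper limits of $\frac1n\log\mathrm P(V_n\in U)$. If $\underline s=\overline s$, then the LDP holds with the good rate function $-\underline s$.*

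## 3. Controlling the empirical means

By association, $\log\mathbb Ee^{\lambda n\bar X_n}$ is superadditive in $n$. We may therefore define, allowing the value $+\infty$,
$$\Lambda(\lambda)=\lim_n\tfrac1n\log\mathbb Ee^{\lambda n\bar X_n}=\sup_n\tfrac1n\log\mathbb Ee^{\lambda n\bar X_n},\qquad \Lambda^*(x)=\sup_{\lambda\in\mathbb R}\big(\lambda x-\Lambda(\lambda)\big).$$
The first lemma is the argument of [9], written for unbounded variables.

**Lemma 3.1.** *Suppose that $\mathbb EX_0=0$ and $c(k)\to0$, and put $p_n(x)=\mathrm P(\bar X_n\ge x)$. Then $J(x)=-\lim_n\frac1n\log p_n(x)$ exists, $p_n(x)\le e^{-nJ(x)}$ for every $n$, and $J(x-)=\Lambda^*(x)$ for $x\ge0$.*

*Proof:* Association gives $p_{n+m}(x)\ge p_n(x)p_m(x)$. These numbers are all positive or all zero, according to the value of $p_1(x)$. Fekete's lemma proves the first two claims.

The function $J$ is nondecreasing, and it is convex because $p_{2n}(\frac{x+y}2)\ge p_n(x)p_n(y)$. It vanishes on $(-\infty,0)$, as $\operatorname{Var}\bar X_n\to0$. Its Legendre transform $J^*$ is thus nonnegative, zero at $0$ and infinite on $(-\infty,0)$.

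Let $\lambda>0$. Markov's inequality gives $\Lambda(\lambda)\ge J^*(\lambda)$. For $0<\lambda'<\lambda$,
$$\mathbb Ee^{\lambda'n\bar X_n}\le1+\int_0^\infty n\lambda'e^{n(\lambda'x-J(x))}\,dx\le1+\frac{\lambda'}{\lambda-\lambda'}\,e^{nJ^*(\lambda)},$$
so $\Lambda(\lambda')\le J^*(\lambda)$. Being a supremum of lower semicontinuous functions, $\Lambda$ is lower semicontinuous. Hence $\Lambda=J^*$ on $[0,\infty)$, and convex duality gives $J(x-)=\sup_{\lambda\ge0}(\lambda x-\Lambda(\lambda))$. For $x\ge0$ this equals $\Lambda^*(x)$, since $\Lambda\ge0$. ∎

**Theorem 3.2.** *If $X$ satisfies (1) and (2), then $\bar X_n$ satisfies the LDP with rate function $\Lambda^*$.*

*Proof:* Assume that $\mathbb EX_0=0$ and write $I=\Lambda^*$, so that $I(0)=0$. Let $C$ be closed with $0\notin C$. Apply Lemma 3.1 to $X$ and $-X$, at the points of $C$ nearest to $0$ on each side. This gives $\mathrm P(\bar X_n\in C)\le2\exp(-n\inf_CI)$, which proves the upper bound.

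The lower bound at $0$ follows from the weak law of large numbers. By symmetry, it remains to show that, for $x>0$ with $I(x)<\infty$ and $0<3\varepsilon<x$,
$$\liminf_n\tfrac1n\log\mathrm P(y\le\bar X_n<x)\ge-I(x),\qquad y=x-2\varepsilon.\tag{5}$$
If $I(x)>0$, convexity gives $J(y)\le I(x-\varepsilon)<I(x)\le J(x)$. Then $p_n(y)-p_n(x)$ has exponent $-J(y)$, and (5) follows.

Suppose that $I(x)=0$, so that $p_n(x-\varepsilon)=e^{-o(n)}$. Put $A_t=(X_{t+1}+\dots+X_{t+n})/n$ and $T=\lceil e^{\eta n}\rceil$, where $0<\eta<t_0\varepsilon/2$. Let $u$ and $v$ increase linearly from $0$ to $1$ on $[y,y+\varepsilon]$ and on $[y-\varepsilon,y]$ respectively, and be constant on either side. By Lemma 2.1,
$$\begin{aligned}\mathrm P(A_0>y>A_T)&\ge\mathbb E\big[u(A_0)(1-v(A_T))\big]\\&\ge p_n(x-\varepsilon)\,\mathrm P(\bar X_n\le x-3\varepsilon)-\varepsilon^{-2}\sup_{k>T-n}c(k).\end{aligned}$$
The first term is $e^{-o(n)}$ and, by (2), the second is $O(e^{-a\eta n})$.

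On the event on the left there is $t<T$ with $A_t\ge y>A_{t+1}$. For this $t$, either $A_t<x$ or $|X_{t+1}|+|X_{t+n+1}|\ge\varepsilon n$. By stationarity,
$$e^{-o(n)}\le T\,\mathrm P(y\le\bar X_n<x)+2T\,\mathrm P(|X_0|\ge\varepsilon n/2).$$
The last term is exponentially small, by (1) and the choice of $\eta$. So the lower limit in (5) is at least $-\eta$, and we let $\eta\to0$. ∎

Note that the theorem does not assert that $\Lambda^*$ is good, or that it vanishes only at the mean.

## 4. Controlling the empirical measures

Neighbourhoods of a measure are not monotone events, so supermultiplicativity is lost. A direct use of Lemma 2.1 to separate one block from all the others produces an absolute error, which is eventually much larger than the expectations being compared. The next lemma gives an error proportional to $\mathbb EW$, however many variables $W$ depends on.

**Lemma 4.1.** *Let $\gamma$ be nonincreasing, with $\gamma(k)=O(e^{-Mk})$ for every $M$. Given $\lambda\ge1$, $M>0$ and $\varepsilon\in(0,1]$, there is $r_0=r_0(\gamma,\lambda,M,\varepsilon)$ with the following property.*

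*Let $(Y_i)_{i\in\mathbb Z}$ be associated, with values in $[0,1]$ and $\operatorname{Cov}(Y_i,Y_j)\le\gamma(|i-j|)$ for $i\ne j$. Let $r\ge r_0$ and $R\ge(1+\varepsilon)r$ be integers. Let $B$ be a function of $(y_i)_{|i|\le r}$ that is 1-Lipschitz in each coordinate. Let $W>0$ be a function of finitely many $y_i$ with $|i|>R$, such that $\log W$ is $\lambda$-Lipschitz in each coordinate. Then*
$$|\operatorname{Cov}(W(Y),B(Y))|\le e^{-MR}\,\mathbb EW(Y).$$

*Proof:* Fix $N$. For integers $1\le r<R$, let $\theta(r,R)$ be the supremum of $|\operatorname{Cov}(W,B)|/\mathbb EW$ over such functions, with $W$ restricted to the coordinates $R<|i|\le N$. Thus $\theta(r,R)=0$ when $R\ge N$. We bound $\theta$ in terms of its values at larger scales.

Put $R_s=2^sR$, $A_s=\{i:R_s<|i|\le R_{s+1}\}$ and $T_s=\sum_{i\in A_s}y_i\in[0,2R_s]$. Let $W_s$ be obtained from $W$ by setting to zero the coordinates with $|i|\le R_s$. Then $W_0=W$, and
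$$e^{-8\lambda R_s}\le W_t/W_{s+2}\le e^{8\lambda R_s},\qquad 0\le t\le s+2.\tag{6}$$
Define
$$H=\sum_{s:\,R_s<N}e^{16\lambda R_s}\,T_s\,W_{s+2}.$$

We claim that $H\pm W$ are nondecreasing. Only the coordinates $i\in A_s$ with $R_s<N$ matter. For such $i$, the function $W_{t+2}$ can depend on $y_i$ only if $t\le s-2$. Also $\sum_{t\le s-2}2R_te^{16\lambda R_t}\le R_se^{4\lambda R_s}$. All the functions are Lipschitz, and by (6), almost everywhere on each line in the direction $i$,
$$\partial_iH-|\partial_iW|\ge W_{s+2}\Big(e^{16\lambda R_s}-\lambda e^{8\lambda R_s}\big(1+R_se^{4\lambda R_s}\big)\Big)\ge0 .$$
The last inequality holds because $\lambda$ and $1+R_s$ are both at most $e^{\lambda R_s}$. This proves the claim.

Let $D=\sum_{|j|\le r}(y_j-\mathbb EY_j)$, so that $|D|\le2R$. Lemma 2.1 gives $|\operatorname{Cov}(W,B)|\le\operatorname{Cov}(H,D)$. As $D$ is centered,
$$\operatorname{Cov}(T_sW_{s+2},D)=\mathbb EW_{s+2}\,\operatorname{Cov}(T_s,D)+\operatorname{Cov}(W_{s+2},T_sD).$$
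Here $\operatorname{Cov}(T_s,D)\le4R_s^2\gamma(R_s-r)$. The function $T_sD$ depends on the coordinates $|i|\le R_{s+1}$ and is $2R_s$-Lipschitz in each. So the last covariance is at most $2R_s\,\theta(R_{s+1},R_{s+2})\,\mathbb EW_{s+2}$. Using (6) and $2R_s\le e^{R_s}$, we obtain
$$\theta(r,R)\le\sum_{s\ge0}e^{26\lambda R_s}\Big(\gamma(R_s-r)+\theta(R_{s+1},R_{s+2})\Big).\tag{7}$$

We may assume $M\ge30\lambda$. Choose $r_0\ge1$ such that $\gamma(k)\le e^{-4Mk/\varepsilon}$ for $k\ge\varepsilon r_0$. We prove $\theta(r,R)\le e^{-MR}$, for $r\ge r_0$ and $R\ge(1+\varepsilon)r$, by downward induction on $R$. It is true for $R\ge N$. Since $R_s-r\ge\max(\varepsilon R_s/2,\varepsilon r_0)$, the first term in the parentheses of (7) is at most $e^{-2MR_s}$. So is the second, by the induction hypothesis. Hence
$$\theta(r,R)\le e^{-MR}\sum_{s\ge0}2e^{-4R_s}\le e^{-MR}.$$
As $r_0$ does not depend on $N$, the lemma follows. ∎

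Under (3) we apply this lemma with $\gamma(k)=\sup_{l\ge k}c(l)$ and $Y_i=h(X_i)$, where $h:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. The number $r_0$ does not depend on $h$.

**Lemma 4.2.** *If $X$ satisfies (3), then $\Pi_n$ is exponentially tight.*

*Proof:* Fix $\lambda\ge1$. Let $Y_i=\min(1,(X_i-u)^+)$ and $B=\exp(2\lambda\sum_{i=1}^mY_i)$, which is $2\lambda e^{2\lambda m}$-Lipschitz in each $Y_i$. Let $W$ be a product of translates of $B$ by distinct nonzero multiples of $2m$. Lemma 4.1, with parameters $2\lambda$, $M=5\lambda$ and $\varepsilon=1$, gives $|\operatorname{Cov}(W,B)|\le\mathbb EW$ for some large $m$ independent of $u$ and $W$.

Now choose $u$ so that $\mathbb EB\le2$. By induction, a product of $q$ such translates has expectation at most $3^q$. The Cauchy–Schwarz inequality, applied to the odd and even blocks of length $m$, yields $\mathbb E\exp(\lambda\sum_{i=1}^nY_i)\le3^n$ for all $n$.

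The same holds for $-X$, and $\lambda$ is arbitrary. So for each integer $l\ge1$ there is $u_l$ with
$$\mathrm P\big(\#\{1\le i\le n:|X_i|>u_l\}>n/l\big)\le e^{-ln},\qquad n\ge1.$$
The set of measures $\nu$ with $\nu(|x_j|>u_l)\le1/l$ for all $l\ge l_0$ and $|j|\le l$ is tight. The probability that $\Pi_n$ lies outside it is at most $\sum_{l\ge l_0}(2l+1)e^{-ln}$, and $l_0$ is arbitrary. ∎

We now follow the Ruelle–Lanford subadditivity method, as in [2, 13], using exponential penalties in place of indicators. Such penalties are also used in [3, Section 6.4].

**Theorem 4.3.** *If $X$ satisfies (3), then $Q(f)=\lim_n\frac1n\log\mathbb E\exp\sum_{i=1}^nf(\tau^iX)$ exists for every bounded continuous $f$ on $\mathbb R^{\mathbb Z}$, and $\Pi_n$ satisfies the LDP with the good convex rate function*
$$I(\nu)=\sup_f\Big(\int f\,d\nu-Q(f)\Big).$$
*Consequently $\mu_n$ satisfies the LDP with a good convex rate function.*

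*Proof:* Let $h:\mathbb R\to(0,1)$ be an increasing 1-Lipschitz homeomorphism, and write $y_i=h(x_i)$. Call $F$ a test vector if it consists of finitely many functions of $(y_i)_{|i|\le l}$, for some $l$, each bounded by 1 and with coordinatewise Lipschitz constants adding up to at most 1. With the maximum norm, the sets
$$U(\nu,F,\delta)=\Big\{\nu':\Big\|\int F\,d\nu'-\int F\,d\nu\Big\|<\delta\Big\}$$
form a base of neighbourhoods of $\nu$.

Let $\nu=(\nu_1+\nu_2)/2$ and $\alpha\ge0$. Suppose that, for every $F$ and $\varepsilon>0$, there are arbitrarily large $m$ with
$$\mathrm P\big(\Pi_m\in U(\nu_1,F,\varepsilon)\big)\,\mathrm P\big(\Pi_m\in U(\nu_2,F,\varepsilon)\big)\ge e^{-2\alpha m}.\tag{8}$$
We show that $\underline s(\nu)\ge-\alpha$.

Fix $F$ and $\delta$. Choose $\lambda\ge\max(1,(\alpha+2)/\delta)$, then $\varepsilon\le1/(6\lambda)$, and then a large $m>1/\varepsilon$ satisfying (8). Put
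$$B_j(x)=\exp\Big(-\lambda\Big\|\sum_{i=1}^mF(\tau^ix)-m\int F\,d\nu_j\Big\|\Big),\qquad j=1,2.$$
Both $B_j$ and $\log B_j$ are $\lambda$-Lipschitz in each $y_i$. By (8), $\mathbb EB_1\,\mathbb EB_2\ge e^{-2m(\alpha+\lambda\varepsilon)}$. As $B_j\le1$, each expectation is at least $e^{-2m(\alpha+1)}$.

Let $m'=\lceil(1+\varepsilon)m\rceil$ and $q=\lfloor n/(2m')\rfloor$. For $0\le b<2q$, let $B^{(b)}$ be the translate by $bm'$ of $B_1$ or $B_2$, according to the parity of $b$. Each depends on an interval of radius $r=\lceil m/2\rceil+l$. The others depend on coordinates at distance at least $m'-r$ from its centre, and $m'-r>\lceil(1+\varepsilon)r\rceil$ for large $m$.

Apply Lemma 4.1 with $M>4(\alpha+1)$ and $W=\prod_{b'<b}B^{(b')}$. If $m$ is large enough, independently of $b$ and $n$, it gives $\mathbb E[WB^{(b)}]\ge\frac12\,\mathbb EW\,\mathbb EB^{(b)}$. Therefore
$$\mathbb E\prod_{b<2q}B^{(b)}\ge4^{-q}e^{-2qm(\alpha+\lambda\varepsilon)}\ge e^{-n(\alpha+2\lambda\varepsilon)}.$$

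Let $\Delta_n=\|\int F\,d\Pi_n-\int F\,d\nu\|$. For large $n$ the blocks leave out $n-2qm\le2\varepsilon n$ indices. The triangle inequality then gives $e^{-\lambda n\Delta_n}\ge e^{-4\lambda\varepsilon n}\prod_bB^{(b)}$, so
$$\mathrm P(\Delta_n<\delta)\ge\mathbb Ee^{-\lambda n\Delta_n}-e^{-\lambda\delta n}\ge e^{-n(\alpha+6\lambda\varepsilon)}-e^{-n(\alpha+2)}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves $\underline s(\nu)\ge-\alpha$.

Taking $\nu_1=\nu_2$ and any $\alpha>-\overline s(\nu)$ shows that $\underline s=\overline s$. Lemmas 2.2 and 4.2 give the LDP with a good rate function $I$. Taking general $\nu_1,\nu_2$ and $\alpha>(I(\nu_1)+I(\nu_2))/2$ shows that $I$ is midpoint convex, hence convex by lower semicontinuity. The existence of $Q$ and the formula for $I$ follow from Varadhan's lemma and convex duality [3, Theorem 4.5.10]. The assertion about $\mu_n$ follows by contraction. ∎

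## 5. Removing the intermediate values of the mean

To violate (4) we make the values of $\bar X_n$ in $(\frac14,1)$ exponentially unlikely for some sample sizes, but not for others. We do so by deleting the ones from every window that contains too many. This operation is not monotone. We restore association by adding rare, exponentially long, constant stretches. The first lemma bounds the negative correlation caused by a rare deletion.

**Lemma 5.1.** *Let $V'\le V$ be binary random vectors, with $V$ associated and $\mathrm P(V'\ne V)\le\eta^3$, where $\eta>0$. If $\varphi,\psi\ge0$ are nondecreasing, then*
$$\operatorname{Cov}(\varphi(V'),\psi(V'))\ge-3\eta\,\|\varphi(V')\|_2\,\|\psi(V')\|_2 .$$

*Proof:* We may assume that both norms equal 1. Let $\varphi_1=\min(\varphi,1/\eta)$ and $\psi_1=\min(\psi,1/\eta)$. Then
$$\begin{aligned}\mathbb E(\varphi\psi)(V')&\ge\mathbb E(\varphi_1\psi_1)(V)-\eta\ge\mathbb E\varphi_1(V)\,\mathbb E\psi_1(V)-\eta\\&\ge\mathbb E\varphi_1(V')\,\mathbb E\psi_1(V')-\eta .\end{aligned}$$
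We have $0\le\varphi-\varphi_1\le\eta\varphi^2$ and $\mathbb E\varphi(V')\le1$, and likewise for $\psi$. So the last product is at least $\mathbb E\varphi(V')\,\mathbb E\psi(V')-2\eta$. ∎

Call $Y$ a *block factor of radius $r$* if $Y_i=\phi(\zeta_{i-r},\dots,\zeta_{i+r})$, for a fixed $\phi$ and an i.i.d. sequence $\zeta$ with finitely many values.

Let $Y$ be a binary associated block factor of radius $r$, with $\mathbb EY_0\le\frac18$. Given $n\ge r$, call a site *crowded* if it belongs to an interval of $n$ sites on which the sum of $Y$ exceeds $n/4$. By Hoeffding's inequality on each residue class modulo $2r+1$, there is $\kappa\in(0,\frac14]$, independent of $n$, such that a site is crowded with probability at most $e^{-30\kappa n}$ for large $n$. Set
$$\rho=e^{-2\kappa n},\qquad L=\lceil\rho^{-2}\rceil,\qquad T=\lceil e^{2n}\rceil,\qquad q=\rho/T .$$
For large $n$ we have $2n\le L\le T/2$, and a site is crowded with probability at most $\rho^{15}$.

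Take Bernoulli variables $a_u,b_u,\xi^+_u,\xi^-_u$, $u\in\mathbb Z$, with parameters $\rho,\rho^2,q,q$, independent of each other and of $\zeta$. A site $u$ with $a_u=1$ is a *cut*. If $u'<u$ are consecutive cuts, the interval $(u',u]$ is a *piece*. It is *short* if $u-u'\le L$, and *long* otherwise. Its *core* consists of its sites at distance more than $2n$ from both cuts. For $i$ in the core of a piece $P$, both $Y_i$ and the crowdedness of $i$ are determined by $\zeta_P=(\zeta_j)_{j\in P}$.

Put $Z_i=0$ in each of the following cases, and $Z_i=Y_i$ otherwise:

- $i$ is within distance $2n$ of a cut;
- $i$ is crowded and lies in a short piece;
- $u-L<i\le u$ for some $u$ with $a_u=b_u=1$.

Then $Z$ is a block factor of radius $L$. It is nonincreasing in every $a_u$ and every $b_u$, because a new cut can only shorten pieces.

Finally, call $u$ a *plus mark* if $\xi^+_u=1$ and a *minus mark* if $\xi_u^-=1$, and define
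$$Y'_i=\begin{cases}1&\text{if there is a plus mark within distance }2T\text{ of }i,\\0&\text{if there is a minus mark, and no plus mark, within this distance},\\Z_i&\text{otherwise.}\end{cases}\tag{9}$$
This is a binary block factor of radius $2T\le e^{3n}$. It is nondecreasing in $Z$ and $\xi^+$, and nonincreasing in $\xi^-$.

**Lemma 5.2.** *For all large $n$, the sequence $Y'$ is associated.*

*Proof:* Let $F=f(Y')$ and $G=g(Y')$, where $f,g$ are nondecreasing and depend on finitely many sites. By stationarity, assume that these sites lie in $[3T,N-3T]$, with $N$ a multiple of $T$. Setting $a_0=a_N=1$ changes neither $F$ nor $G$, and we do so.

Divide $(0,N]$ into blocks of length $T$ and visit them from left to right. In each block $J$, first perform step A below. Then, for each $u\in J$ in increasing order, perform the steps B and C that apply.

- **A.** Reveal all $\xi^\pm_u$ with $u\in J$.
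- **B.** Reveal $a_u$. If $u$ is a cut that ends a long piece, reveal $b_u$ in a further step of the same type.
- **C.** If $u$ is a cut that ends a short piece $P$, reveal $b_u$ and $\zeta_P$ together.

After the last block, perform one more step.

- **D.** Reveal the remaining $\zeta_j$, $j\in(0,N]$.

The variables to be revealed next are always determined by those already revealed. So the unrevealed ones remain independent, with their original laws. At the end $F$ and $G$ are known. Hence $\operatorname{Cov}(F,G)$ is the expected sum, over all steps, of the conditional covariances of the increments of the Doob martingales of $F$ and $G$.

*Steps B and D contribute nonnegative terms.* In a step B, both conditional expectations are nonincreasing functions of the single variable revealed. In step D, $F$ and $G$ are nondecreasing functions of the $Y_i$ with $i$ in the cores of the long pieces. These depend only on unrevealed variables, so they have their original joint law, which is associated.

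*Steps C are nearly nonnegative.* On the core of $P$, let $V_i=Y_i$ and $V'_i=Y_i\,\mathbf 1\{i\text{ is not crowded}\}$. Then $\mathrm P(V'\ne V)\le L\rho^{15}\le\rho^{12}$. The vector $\zeta_P$ affects $Z$ only through $V'$, and does not affect it at all if $b_u=1$. Up to additive constants, the two martingales after the step are therefore
$$(1-b_u)\varphi(V')\quad\text{and}\quad(1-b_u)\psi(V'),$$
with $\varphi,\psi$ nonnegative and nondecreasing.

Put $w=1-\rho^2$. By Lemma 5.1 with $\eta=\rho^4$, their conditional covariance is at least
$$w\operatorname{Cov}(\varphi(V'),\psi(V'))\ge-3w\rho^4\|\varphi(V')\|_2\|\psi(V')\|_2 .$$
Their conditional variances $\sigma_F^2$ and $\sigma_G^2$ are at least $w\rho^2\|\varphi(V')\|_2^2$ and $w\rho^2\|\psi(V')\|_2^2$. So the step contributes at least
$$-3\rho^2\sigma_F\sigma_G.\tag{10}$$

*The total loss in one block.* Fix a block $J$ and condition on everything revealed before its step A. Let $U$ be the set of sites within distance $T$ of $J$. The variables revealed in the steps B and C of this block have indices within distance $L$ of $J$. Since $2L\le T$, they affect $Z$ only on $U$. If $J$ contains a mark, (9) does not use the values of $Z$ on $U$, and all these steps have zero increments.

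Let $\Omega_0$ be the event that $J$ contains no mark, and let $F^0=\mathbb E(F\mid\Omega_0)$. Define $F^+$ and $F^-$ in the same way, after replacing $Z$ on $U$ by $1$ and by $0$, respectively, in (9). Put
$$\alpha_+=F^+-F^0\ge0,\qquad\alpha_-=F^0-F^-\ge0,$$
and define $\beta_\pm$ similarly from $G$.

The two modified versions of $F$ bound $F$ from above and below, and do not depend on the variables revealed in these steps B and C. So on $\Omega_0$ the martingale of $F$ starts at $F^0$ and stays in $[F^-,F^+]$ until the end of the block. Its total variance over these steps is thus at most $\alpha_+\alpha_-$. For $G$ the bound is $\beta_+\beta_-$. By (10) and the Cauchy–Schwarz inequality, all the steps C of the block together contribute at least
$$-3\rho^2\sqrt{\alpha_+\alpha_-\beta_+\beta_-}\ge-\tfrac32\rho^2(\alpha_+\beta_++\alpha_-\beta_-).\tag{11}$$

*The gain in step A.* If $J$ contains one plus mark and no other mark, the conditional expectation of $F$ is at least $F^+$. If it contains one minus mark and no other mark, it is at most $F^-$. The same holds for $G$.

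Reveal the $2T$ variables of step A one at a time. By monotonicity, each has a nonnegative conditional contribution. Put $w_0=(1-q)^{2T}\ge1-2\rho$. When $\xi^\pm_u$ is reached, no mark has yet been found in $J$ with probability at least $w_0$. On that event, changing $\xi_u^\pm$ from 0 to 1 moves the two conditional expectations in the same direction, by at least $w_0\alpha_\pm$ and $w_0\beta_\pm$. Indeed, the change has this direction for every value of the later marks of $J$, and with probability at least $w_0$ there are none. So step A contributes at least
$$Tq(1-q)w_0^3(\alpha_+\beta_++\alpha_-\beta_-)\ge\tfrac\rho2(\alpha_+\beta_++\alpha_-\beta_-).$$

For large $n$ this covers the loss (11). Every block therefore contributes a nonnegative amount, and $\operatorname{Cov}(F,G)\ge0$. ∎

**Lemma 5.3.** *For all large $n$, with $m=8T$,*
$$\mathrm P(Y_0'\ne Y_0)\le e^{-\kappa n},\qquad \mathrm P\big(\tfrac14<\bar Y'_n<1\big)\le e^{-n},\qquad \mathrm P\big(\tfrac12\le\bar Y'_m\le\tfrac34\big)\ge m^{-2}.$$

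*Proof:* The first probability is at most $(4n+1)\rho+\rho^{15}+L\rho^3+2(4T+1)q=O(n\rho)$.

For the second, discard two events. One is that the interval of radius $2T$ around some mark meets $[1,n]$ without covering it; this has probability at most $4nq\le4ne^{-2n}$. The other is that some site of $[1,n]$ lies in a long piece; this has probability at most $2n(1-\rho)^{\lfloor L/2\rfloor}$. For large $n$ these bounds add up to less than $e^{-n}$.

Outside these events, on $[1,n]$ the sequence $Y'$ is identically 1, identically 0, or equal to $Z$. Moreover $\bar Z_n\le\frac14$: either $\bar Y_n\le\frac14$, or every site of $[1,n]$ is crowded and $Z$ vanishes there.

For the third, the probability that $4T$ is the only plus mark in $[1-2T,10T]$ is at least $q/2$. Independently, $\bar Y_m\le\frac15$ with probability at least $\frac38$, by Markov's inequality. When both occur, $Y'=1$ on $[2T,6T]$ and $Y'\le Y$ on the rest of $[1,m]$. Hence $\frac12\le\bar Y'_m\le\frac34$. Finally, $3q/16\ge m^{-2}$. ∎

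**Theorem 5.4.** *Let $\gamma>0$ be nonincreasing, and suppose that $\gamma(k)=O(k^{-a})$ holds for no $a>0$. There is a strictly stationary associated sequence with values in $\{0,1\}$ and $c(k)\le\gamma(k)$ for all $k\ge1$, whose means do not satisfy the LDP.*

*Proof:* Replacing $\gamma$ by $\min(\gamma,1)$, assume $\gamma\le1$. Start from $Y^0\equiv0$ and $k_0=m_0=0$.

Suppose that $Y^{j-1}$ is a binary associated block factor with mean at most $\frac18$, and let $\kappa_j$ be its constant $\kappa$. There are arbitrarily large $k_j$ with $\gamma(k_j)\ge k_j^{-\kappa_j/4}$. Put $n_j=\lfloor\frac13\log(k_j/2)\rfloor$ and $\delta_j=e^{-\kappa_jn_j}$, so that $\delta_j=O(k_j^{-\kappa_j/3})$. We can thus take $k_j>k_{j-1}$ so large that $n_j>m_{j-1}$, that Lemmas 5.2 and 5.3 apply with $n=n_j$, and that
$$\delta_j\le2^{-j-3}\min\big(\gamma(k_j),e^{-2m_{j-1}}\big).\tag{12}$$
Let $Y^j=(Y^{j-1})'$, and let $m_j$ be the corresponding $m$. By (12) the mean of $Y^j$ is at most $\frac18$, so the induction continues.

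By the Borel–Cantelli lemma, $Y^j$ converges almost surely in each coordinate. The limit $X$ is binary, stationary and associated.

Let $k_{j-1}<k\le k_j$. The radius of $Y^{j-1}$ is at most $k_{j-1}/2$, so $Y^{j-1}_0$ and $Y^{j-1}_k$ are independent. Hence
$$c(k)\le4\,\mathrm P(X_0\ne Y_0^{j-1})\le4\sum_{l\ge j}\delta_l\le\gamma(k).$$

By (12), $X$ and $Y^j$ differ somewhere on $[1,m_j]$ with probability at most $e^{-m_j}$. Lemma 5.3 then gives
$$\mathrm P\big(\tfrac14<\bar X_{n_j}<1\big)\le2e^{-n_j},\qquad\mathrm P\big(\tfrac12\le\bar X_{m_j}\le\tfrac34\big)\ge m_j^{-2}-e^{-m_j}.$$
This violates (4) with $C=[\frac12,\frac34]$ and $O=(\frac14,1)$. ∎

## 6. Two monotone examples

The remaining examples are nondecreasing functions of independent variables, so their association is automatic. The first shows that (3) cannot be weakened in Theorem 4.3.

**Theorem 6.1.** *Let $\gamma>0$ be nonincreasing, and suppose that $\gamma(k)=O(e^{-Mk})$ fails for some $M$. There is a strictly stationary associated sequence with values in $\{0,1,2\}$ and $c(k)\le\gamma(k)$ for all $k\ge1$, for which neither $\mu_n$ nor $\Pi_n$ satisfies the LDP.*

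*Proof:* There is $K_0\ge1$ such that $\gamma(4t)\ge e^{-K_0t}$ for infinitely many integers $t$. Among them choose *scales* $4\le m_1<n_1<m_2<n_2<\cdots$, each at least the square of the preceding one. Put $K=100K_0$.

Let $\xi^j_u$, $j\ge1$, $u\in\mathbb Z$, be independent Bernoulli variables with parameters $e^{-Km_j}$. When $\xi^j_u=1$, call $(u,u+m_j]$ an interval of generation $j$. Define
$$N_j(i)=\sum_{l\le j}\ \sum_{|u-i|\le2n_j}m_l\,\xi^l_u .$$
Set $X_i=2$ if $N_j(i)>n_j/2$ for some $j$. Otherwise set $X_i=1$ if some interval covers $i$, and $X_i=0$ if none does. This is nondecreasing in $\xi$.

Since $\mathbb Ee^{KN_j(i)/2}\le\exp\big((4n_j+1)\sum_le^{-Km_l/2}\big)\le e^{n_j}$, we have
$$\mathrm P\big(N_j(i)>n_j/4\big)\le e^{-Kn_j/10}.\tag{13}$$
The value $X_i$ is determined by one event for each scale $t$. For $t=m_j$ it is the event that generation $j$ covers $i$, and for $t=n_j$ it is $\{N_j(i)>n_j/2\}$. The event of scale $t$ depends on indices within distance $2t$ of $i$ and has probability at most $e^{-10K_0t}$. If we ignore the scales with $4t\ge k$, the variables at $0$ and $k$ become independent. With $t_*$ the smallest ignored scale,
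$$c(k)\le16\sum_{t\ge t_*}e^{-10K_0t}\le e^{-K_0t_*}\le\gamma(4t_*)\le\gamma(k).$$

Let $V_n=\mu_n(\{1\})$. Suppose that $V_{n_j}>\frac12$ and that no interval of a generation above $j$ meets $[1,n_j]$. Then $N_j(i)>n_j/2$ for all $i\in[1,n_j]$, so $X=2$ there, a contradiction. Hence
$$\mathrm P\big(V_{n_j}>\tfrac12\big)\le\sum_{l>j}(n_j+m_l)e^{-Km_l}\le e^{-n_j^2}.$$

On the other hand, conditioning on $\xi^j_0=1$ covers $[1,m_j]$. It leaves $N_l(i)$ unchanged for $l<j$, and adds at most $m_j\le n_l/4$ to it for $l\ge j$. By (13), each $X_i$ then equals 2 with conditional probability at most $\frac18$. Markov's inequality gives
$$\mathrm P\big(V_{m_j}\ge\tfrac34\big)\ge\tfrac12e^{-Km_j}.$$

So $V_n$ violates (4). As $V_n=\int(1-|x-1|)^+\,d\mu_n$ is a continuous function of $\mu_n$, and of $\Pi_n$, these violate (4) as well. ∎

The second example shows that the Laplace transform is needed in Theorem 3.2, although Cramér's theorem for independent real variables requires no moments.

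**Proposition 6.2.** *There is a nonnegative, strictly stationary, associated sequence such that $\mathbb E\exp(X_0^b)<\infty$ and $c(k)=O(\exp(-k^b))$ for every $b\in(0,1)$, and whose means do not satisfy the LDP.*

*Proof:* Let $Y\ge0$ be a nondecreasing block factor of independent Bernoulli variables, with $\mathbb EY_0\le\frac18$. Put $\varepsilon_n=e^{-n/\log n}$, take new independent Bernoulli variables $\xi_i$ with parameter $\varepsilon_n$, and let
$$Y'_i=Y_i+n\,\mathbf 1\{Y_i+\dots+Y_{i+n-1}>n/4\}+n\,\xi_i .$$
By Hoeffding's inequality, the indicator equals 1 with probability at most $\varepsilon_n$ for large $n$.

We never have $\frac14<\bar Y'_n<1$. Indeed, either something is added on $[1,n]$, and then $\bar Y_n'\ge1$, or the indicator at $i=1$ vanishes and $\bar Y'_n=\bar Y_n\le\frac14$. With probability at least $\varepsilon_n/2$, the term $n\xi_1$ is the only nonzero addition on $[1,2n]$. In that case $\frac12\le\bar Y'_{2n}\le\frac34$.

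Iterate from $Y^0\equiv0$ with integers $n_j\ge2n_{j-1}$, where $n_0=0$, and let $X$ be the increasing limit. Choose the $n_j$ to grow so fast that all expectations stay below $\frac18$, and that $X$ and $Y^j$ differ on $[1,2n_j]$ with probability at most $e^{-n_j}$. Then (4) fails for $C=[\frac12,\frac34]$ and $O=(\frac14,1)$.

If step $j$ is the last to change the value at 0, then $X_0\le4n_j$, and this has probability at most $2\varepsilon_{n_j}$. The moment claim follows. Finally, $Y^j_i$ depends only on indices in $[i,i+2n_j]$. So for $2n_{j-1}<k\le2n_j$,
$$c(k)\le2\|X_0\|_2\,\|X_0-Y_0^{j-1}\|_2\le2\|X_0\|_2\sum_{l\ge j}2n_l\sqrt{2\varepsilon_{n_l}}=O(\exp(-k^b)).\qquad∎$$

## 7. Main result

Given a nonincreasing sequence $\gamma(k)>0$, $k\ge1$, let $\mathcal A(\gamma)$ be the class of strictly stationary associated sequences that satisfy (1) and have $\operatorname{Cov}(X_0,X_k)\le\gamma(k)$ for every $k\ge1$.

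**Theorem 7.1.**

*(a) The means $\bar X_n$ satisfy the LDP for every $X\in\mathcal A(\gamma)$ if and only if*
$$\liminf_{k\to\infty}\frac{\log(1/\gamma(k))}{\log k}>0 .$$
*In that case the rate function is $\Lambda^*$. Otherwise the LDP fails for a member of $\mathcal A(\gamma)$ with values in $\{0,1\}$.*

*(b) The empirical measures $\mu_n$ satisfy the LDP for every $X\in\mathcal A(\gamma)$ if and only if*
$$\lim_{k\to\infty}\frac{\log(1/\gamma(k))}{k}=+\infty ,$$
*and the same equivalence holds for the empirical processes $\Pi_n$. In that case the rate functions are good and convex. Otherwise both principles fail for a member of $\mathcal A(\gamma)$ with values in $\{0,1,2\}$.*

*Proof:* The condition in (a) says that $\gamma(k)=O(k^{-a})$ for some $a>0$, so (a) follows from Theorems 3.2 and 5.4. The condition in (b) says that $\gamma(k)=O(e^{-Mk})$ for every $M$, so (b) follows from Theorems 4.3 and 6.1. ∎

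Note that necessity refers to the class $\mathcal A(\gamma)$: a particular sequence may satisfy these principles with slower covariances. Assumption (1) is used only in (a). There, by Proposition 6.2, it cannot be replaced by the finiteness of all stretched exponential moments.
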